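# Optimistic Online Convex Optimization with Adversarial Constraints and Locally Accurate Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Online Convex Optimization (OCO) with adversarial constraints when the learner is given predictions of the next loss and constraint functions. Existing guarantees for general predictions charge the error at the learner's own iterates. We ask what is achievable if the predictions are accurate only within distance $r\ge0$ of the best feasible action, which the learner does not know. For smooth convex functions and predictions, the optimal dimension-free regret is $\Theta(\min\{T^{1/3},1/r\}+(TE)^{1/4})$, where $E$ is the cumulative squared gradient error in that neighborhood and $r$ is at most a small constant. Exactness at a single point therefore gives regret $T^{1/3}$. Exactness on any fixed neighborhood gives bounded regret, although optimistic mirror descent can suffer $\Omega(\sqrt T)$ in that case. Constraints behave differently. With locally exact predictions and an attainable regret budget $R$, the optimal cumulative violation is the larger of $\min\{T^{1/3},1/r\}$ and $\min\{\sqrt T,T/R\}$, up to a factor $\log T$. Finally, we determine the optimal regret in finite dimension up to a logarithmic factor.

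## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner picks an action $x_t$ and only then sees a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. The learner is judged by its *regret* against the best action that satisfies all constraints, and by its *cumulative constraint violation* (CCV). Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation.

Lekeufack and Jordan (2024) gave the learner predictions of the entire gradient fields of $f_t$ and $g_t^+=\max\{g_t,0\}$. They replaced $\sqrt T$ in the two bounds by $\sqrt{\mathcal E_T(f)}$ and $\sqrt{\mathcal E_T(g^+)}$, where
$$\mathcal E_T(f)=\sum_{t=1}^T\|\nabla f_t(x_t)-\nabla\hat f_t(x_t)\|^2 .$$

A predicted function, unlike a predicted vector, can be right in one place and wrong in another. Lekeufack and Jordan stress that the evaluation point matters, and they compare several choices. Each choice is an iterate of the learner or a worst case over the domain. Yet a model of a system is often calibrated only near a good operating point. Its error along the iterates can then be of order $T$, and it depends on the algorithm as much as on the model.

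This suggests a question: **is it enough for the predictions to be right near the comparator?** The difficulty is that the learner does not know which part of the prediction to trust.

*We determine the dimension-free regret and violation that are achievable with locally accurate predictions, up to a constant factor in regret and one logarithm in violation.* In detail:

1. We give an algorithm with regret $O(\min\{T^{1/3},1/r\}+(TE)^{1/4})$, where $E$ is the loss prediction error within distance $r$ of the comparator. It needs neither $r$ nor $E$ and uses three projections per round. It also retains the Euclidean static guarantees of Lekeufack and Jordan.
2. We prove that this regret is optimal. Convexity of the predictions is essential: without it, the regret is $\Omega(\sqrt T)$ even for locally exact predictions.
3. We find the whole trade-off between regret and violation. At regret $O(\sqrt T)$, locally exact constraint predictions cannot push the violation below order $\sqrt T$. For larger regret budgets they can, and a second algorithm attains the optimal rate up to $\log T$.
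4. In dimension $d$, the horizon in the regret bound is replaced by $\min\{T,d\}$, up to a logarithm and an additive $\sqrt E$.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 contains the key lemma, which Sections 5 and 6 turn into algorithms. Section 7 establishes optimality, and Section 8 treats finite dimension.

| Reference | Prediction | Error measured | Regret | Violation |
|---|---|---|---|---|
| Sinha and Vaze (2024) | None | n/a | $\sqrt T$ | $\sqrt T\log T$ |
| Lekeufack and Jordan (2024) | Lipschitz field | At the iterates | $\sqrt{E_f}$ | $\sqrt{E_g}\log T$ |
| Gao et al. (2026) | $\hat f_t=0$ | At the comparator | $\sqrt{E_f}$ | n/a |
| Zhao et al. (2026) | $\hat f_t=f_{t-1}$ | At the comparator | $\sqrt{E_f}$ | n/a |
| **Theorem 6** | Any smooth convex function | Within $r$ of the comparator | Any $R\ge\Gamma_T(E_f)$ | $\max\{\Gamma_T(E_g),\min\{\sqrt T,T/R\}\}\log T$ |

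*Table 1: Dimension-free rates on a bounded domain, with constant factors and additive constants omitted. $E_f$ and $E_g$ are cumulative squared errors in the sense of each row, and $\Gamma_T(E)=\min\{T^{1/3},1/r\}+(TE)^{1/4}$. The last row is tight except for the factor $\log T$.*

## 2 Related Work

**Optimistic OCO.** Chiang et al. (2012) and Rakhlin and Sridharan (2013a,b) developed the two-step optimistic update that we use. Scroccaro et al. (2023) allow predicted gradient fields and measure their error at an auxiliary iterate. Rakhlin and Sridharan (2013a) and Cutkosky (2019) let a second online algorithm learn the hint. We follow that idea, with a second learner that chooses where to evaluate the prediction. Its update is gradient descent on a matching loss, as in Helmbold et al. (1999) and Kakade et al. (2011).

**Bounds evaluated at the comparator.** Small-loss bounds (Srebro et al., 2010) are the classical example. The closest results to ours are those of Gao et al. (2026), who use $\sum_t\|\nabla f_t(u)\|^2$, and Zhao et al. (2026), who use the gradient variation at $u$. We borrow from this line of work the negative Bregman term left over by linearization; see also Yan et al. (2024). In those results the prediction is zero or is itself one of the losses, so that term controls its error away from $u$. For an external prediction it does not, and our lower bounds show that the rates change.

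**Constrained OCO.** Our exponential penalty comes from Sinha and Vaze (2024), as does the use of a fresh coordinate in each phase of a lower bound. The geometry of the feasible sets gives smaller violation in fixed dimension (Balasundaram et al., 2026; Sarkar and Sinha, 2026). The lower bounds in the latter paper attract the learner with a loss and then cut off its action, and one of ours does too.

**Optimistic COCO.** We use the delayed penalty weight of Lekeufack and Jordan (2024). Their framework has been extended to anytime guarantees (Sarkar and Sinha, 2025) and to memory and delay (Abdullah et al., 2026a,b). These extensions also measure errors along the learner's trajectory.

## 3 Preliminaries

### 3.1 Problem setup and notation

The norm is Euclidean, and $\Pi$ is the projection onto the action set $\mathcal X_0\subset\mathbb R^d$. Round $t$ proceeds in three steps:

1. The learner receives predictions $\hat f_t$ and $\hat g_t$.
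2. It plays $x_t\in\mathcal X_0$.
3. It observes $f_t$ and $g_t$.

The feasible set is $\mathcal X=\{x\in\mathcal X_0: g_t(x)\le0\text{ for all }t\}$. We write
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad Q_t=\sum_{s<t}g_s^+(x_s),\qquad \mathrm{CCV}_T=Q_{T+1}.$$
We set $\nabla g_t^+(x)=\nabla g_t(x)\mathbf 1\{g_t(x)>0\}$. The Bregman divergence of $h$ is $B^h(u;x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$.

For $h\in\{f,g\}$, $u\in\mathcal X_0$ and $r\in[0,1]$, the **local prediction errors** are
$$e_t(h;u,r)=\max_{x\in\mathcal X_0,\ \|x-u\|\le r}\|\nabla h_t(x)-\nabla\hat h_t(x)\|,\qquad \mathcal E_T(h;u,r)=\sum_{t=1}^Te_t(h;u,r)^2 .$$
They do not involve the learner's actions. Our upper bounds use the best radius in hindsight, through
$$\gamma_T(h;u)=\min_{0<r\le1}\bigg\{\frac1r+\Big(\sum_{t=1}^Te_t(h;u,r)\Big)^{1/2}\bigg\}.$$
For a fixed radius $r$, with the convention $1/0=\infty$, we define the rate
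$$\Gamma_n(E)=\min\{n^{1/3},1/r\}+(nE)^{1/4}.$$

### 3.2 Assumptions

Call $h:\mathbb R^d\to\mathbb R$ *regular* if it is convex, its gradient is 1-Lipschitz on $\mathbb R^d$, and $\|\nabla h\|\le1$ on $\mathcal X_0$.

**Assumption 1 (Action set and feasibility).** $\mathcal X_0$ is compact and convex with diameter at most 1, and $\mathcal X\neq\emptyset$.

**Assumption 2 (Losses and constraints).** All $f_t$ and $g_t$ are regular.

**Assumption 3 (Predictions).** All $\hat f_t$ and $\hat g_t$ are regular.

Other values of the constants reduce to these by rescaling. Every regular function satisfies (Nesterov, 2018, Theorem 2.1.5)
$$B^h(u;x)\ge\tfrac12\|\nabla h(u)-\nabla h(x)\|^2. \tag{1}$$
The error $e_t(h;u,r)$ is at most 2. It is nondecreasing and 2-Lipschitz in $r$, because $\nabla h_t-\nabla\hat h_t$ is 2-Lipschitz and $\mathcal X_0$ is convex.

**Lemma 1.** If $\mathcal E_T(h;u,r)\le E$, then $\gamma_T(h;u)\le3\Gamma_T(E)$.

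*Proof.* By Cauchy–Schwarz, $\sum_te_t(h;u,r)\le\sqrt{TE}$. If $r\ge T^{-1/3}$, use the radius $r$. Otherwise the radius $T^{-1/3}$ gives $\gamma_T(h;u)\le T^{1/3}+(\sqrt{TE}+2T^{2/3})^{1/2}\le 3\Gamma_T(E)$. ∎

## 4 Learning Where to Evaluate the Prediction

Evaluating the prediction at the current iterate can waste it completely.

**Example.** Take $x=(a,y)\in[0,1]\times[-1,1]$, no constraints, and independent random signs $\sigma_t$. With $k(s)=\int_0^s\min\{v^+,1\}\,dv$, let
$$f_t(a,y)=\sigma_ty,\qquad \hat f_t(a,y)=\sigma_ty+k(3-8a-\sigma_ty).$$
After rescaling, these functions are regular. The prediction is exact for $a\ge1/2$, a neighborhood of a best action $(1,\pm1)$. On the edge $a=0$, its gradient is $(-8,0)$ regardless of $\sigma_t$.

Start the Euclidean algorithm of Lekeufack and Jordan (2024) at the origin. Its auxiliary iterate follows the true gradients, so it never leaves that edge, and the prediction is only evaluated there. Hence $x_t$ is independent of $\sigma_t$, and the expected regret is $\mathbb E|\sum_t\sigma_t|=\Omega(\sqrt T)$. Theorem 3 below gives $O(1)$.

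Our remedy is to keep a separate point $z_t$, the *probe*, which is never played. The hint is $\nabla\hat h_t(z_t)$, and the probe moves against the error of that hint.

**Lemma 2 (Probe step).** Let $h,\hat h$ be regular, let $x,z,u\in\mathcal X_0$, and let $0<r\le1$. Let $e$ be the local error of $\hat h$ within distance $r$ of $u$. Put $\delta=\nabla\hat h(z)-\nabla h(x)$ and $z'=\Pi(z-\delta/6)$. Then
$$\|\delta\|^2\le36\big(\|z-u\|^2-\|z'-u\|^2\big)+24e+\frac{24}rB^h(u;x).$$

*Proof.* Write $b=B^h(u;x)$, and tilt both functions:
$$k_0=h-\langle\nabla h(x),\cdot\rangle,\qquad k=\hat h-\langle\nabla h(x),\cdot\rangle .$$
The function $k_0$ is minimized at $x$, and $k_0(u)-k_0(x)=b$. Let $v=u+r(z-u)$. The segment from $u$ to $v$ lies in $\mathcal X_0$ and has length at most $r$, so
$$k(u)-k(v)\le k_0(u)-k_0(v)+re\le b+re .$$
Convexity gives $k(v)\le(1-r)k(u)+rk(z)$, and hence $k(u)-k(z)\le b/r+e$. Since $\nabla k(z)=\delta$, inequality (1) yields
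$$\langle\delta,z-u\rangle=B^{\hat h}(u;z)-\big(k(u)-k(z)\big)\ge\tfrac12\|\nabla\hat h(z)-\nabla\hat h(u)\|^2-b/r-e .$$
Now split $\delta$ at $\nabla\hat h(u)$ and $\nabla h(u)$. Using (1), $e\le2$ and $r\le1$,
$$\|\delta\|^2\le3\|\nabla\hat h(z)-\nabla\hat h(u)\|^2+3e^2+6b\le6\langle\delta,z-u\rangle+12(e+b/r).$$
Because $\Pi$ is nonexpansive,
$$6\langle\delta,z-u\rangle\le18\big(\|z-u\|^2-\|z'-u\|^2\big)+\tfrac12\|\delta\|^2.$$
Substituting and rearranging proves the claim. ∎

The update does not depend on $r$. The last term of the lemma is affordable because linearizing the loss overestimates the regret by exactly $B^h(u;x)$.

## 5 Regret Guarantees

Algorithm 1 adds the probe to the penalty scheme of Lekeufack and Jordan (2024). As in their work, it may use a predicted field $\hat c_t$ for $\nabla g_t^+$, with error $\mathcal E_T(g^+)=\sum_t\|\nabla g_t^+(x_t)-\hat c_t(x_t)\|^2$.

> **Algorithm 1: Optimistic COCO with a loss probe**
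>
> **Require:** $W\ge0$ and $\tilde x_1,z_1\in\mathcal X_0$. Set $\lambda=1/(8(1+W))$.
>
> For $t=1,\dots,T$:
> 1. Let $p_{t,1}=\nabla\hat f_t(z_t)$ and $p_{t,2}=\nabla\hat f_t(\tilde x_t)$. Let $m_t$ be their average with weights proportional to $\exp\big(-\frac18\sum_{s<t}\|p_{s,i}-\nabla f_s(x_s)\|^2\big)$.
> 2. Set $w_t=\lambda e^{\lambda Q_t}$ and $\hat l_t=m_t+w_t\hat c_t(\tilde x_t)$.
> 3. Set $\eta_t^{-1}=2(1+w_t)+\big(\sum_{s<t}\|l_s-\hat l_s\|^2\big)^{1/2}$ and play $x_t=\Pi(\tilde x_t-\eta_t\hat l_t)$.
> 4. Set $l_t=\nabla f_t(x_t)+w_t\nabla g_t^+(x_t)$ and $\tilde x_{t+1}=\Pi(\tilde x_t-\eta_tl_t)$.
> 5. Set $z_{t+1}=\Pi\big(z_t-\frac16(p_{t,1}-\nabla f_t(x_t))\big)$.

**Theorem 3 (Regret with locally accurate loss predictions).** Suppose that:

a. Assumptions 1–3 hold.

b. Each $\hat c_t$ is 1-Lipschitz and has norm at most 1 on $\mathcal X_0$.

c. $\mathcal E_T(g^+)\le W^2$.

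Then Algorithm 1 satisfies, for all $u\in\mathcal X$,
$$\mathrm{Regret}_T(u)\le\min\Big\{25\,\gamma_T(f;u),\ 7+3\sqrt{\mathcal E_T(f)}\Big\},\qquad \mathrm{CCV}_T\le8(1+W)\log(22T).$$

The proof is in Appendix B. In outline, let $\Lambda=\sum_tB^{f_t}(u;x_t)$. The regret is at most the square root of the total hint error, up to constants, minus $\Lambda$. Lemma 2 bounds the hint error by $O(1+\sum_te_t+\Lambda/r)$. Maximizing over $\Lambda$ leaves $O(1/r+\sqrt{\sum_te_t})$.

**Remark.** Conditions b and c always hold with $\hat c_t=0$ and $W=\sqrt T$. The second regret bound and the violation bound have the same order as those of Lekeufack and Jordan, so the probe costs only a constant factor.

## 6 Constraint Violation Guarantees

Constraints pose an additional problem. The probe can learn the direction of the next constraint, but it does not tell us whether that constraint will be active. Algorithm 2 therefore retreats in the predicted direction in every round. Like the perceptron, it learns from a constraint only after violating it.

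> **Algorithm 2: Optimistic COCO with a constraint probe**
>
> **Require:** $V\ge1$ and $\tilde x_1,z_1\in\mathcal X_0$. Set $\rho=1/(24V)$ and $\lambda=1/(60V)$.
>
> For $t=1,\dots,T$:
> 1. Set $w_t=e^{\lambda Q_t}$ and play $x_t=\Pi(\tilde x_t-\rho\nabla\hat g_t(z_t))$.
> 2. Set $\tilde x_{t+1}=\Pi\big(\tilde x_t-\rho(\nabla f_t(x_t)/w_t+\nabla g_t^+(x_t))\big)$.
> 3. If $g_t(x_t)>0$, set $z_{t+1}=\Pi\big(z_t-\frac16(\nabla\hat g_t(z_t)-\nabla g_t(x_t))\big)$. Otherwise set $z_{t+1}=z_t$.

**Theorem 4 (Violation with locally accurate constraint predictions).** Suppose that:

a. Assumptions 1–3 hold.

b. $u\in\mathcal X$ satisfies $\gamma_T(g;u)\le V$.

Then Algorithm 2 satisfies
$$\mathrm{Regret}_T(u)\le15V+\frac T{16V},\qquad \mathrm{CCV}_T\le60V\log(T+2).$$

The proof is in Appendix C. The term $T/V$ includes the loss paid for retreating from constraints that turn out to be inactive. The next section shows that this cost is unavoidable.

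## 7 Lower Bounds and the Optimal Trade-off

Fix $T$, $d$, a radius $r$, and error budgets $E_f,E_g\in[0,T]$.

**Definition.** An instance is *admissible* if it satisfies Assumptions 1–3 and some minimizer $u$ of $\sum_tf_t$ over $\mathcal X$ has
$$\mathcal E_T(f;u,r)\le E_f\quad\text{and}\quad\mathcal E_T(g;u,r)\le E_g.$$
A pair $(R,V)$ is *achievable* if, for every action set, some learner has $\mathbb E\,\mathrm{Regret}_T(u)\le R$ and $\mathbb E\,\mathrm{CCV}_T\le V$ on all admissible instances. The learner may randomize, know all parameters, and use unlimited computation.

**Theorem 5 (Lower bounds).** There are absolute constants $c,r_0,n_0>0$ such that the following holds whenever $r\le r_0$, $\min\{T,d\}\ge n_0$, and $(R,V)$ is achievable.

a. $R\ge c\big(\Gamma_{\min\{T,d\}}(E_f)+\sqrt{E_f}\big)$.

b. If $d\ge2T$, then $V\ge c\,\Gamma_T(E_g)$.

c. If $d\ge2T$, then $V\ge c\min\{\sqrt T,T/R\}$.

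d. If convexity is dropped from Assumption 3, then $R\ge c\sqrt{\min\{T,d\}}$.

Parts c and d apply even when $E_f=E_g=0$ and $r=r_0$.

The proof is in Appendix D, and the idea behind part a is as follows. The prediction stores every possible future, each at its own address in the action set, and the comparator sits at the correct address. Storing gradients of size $\alpha$ in a convex function takes curvature of order $\alpha^2$ in the address variable. The true loss must reproduce the resulting slope near the comparator, which costs the comparator about $\alpha^2(r+\alpha^2)$ per round. The regret is then about $\alpha\sqrt T-T\alpha^2(r+\alpha^2)$, whose maximum over $\alpha$ has order $\min\{T^{1/3},1/r\}$.

**Theorem 6 (Optimal trade-off).** Let $T\ge n_0$ and $r\le r_0$, and define
$$V^\star(R)=\max\big\{\Gamma_T(E_g),\ \min\{\sqrt T,\,T/R\}\big\}.$$
For absolute constants $c,C>0$:

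a. In every dimension and for every $R\ge\Gamma_T(E_f)$, the pair $(CR,\ CV^\star(R)\log T)$ is achievable.

b. If $d\ge2T$, every achievable pair satisfies $R\ge c\,\Gamma_T(E_f)$ and $V\ge cV^\star(R)$.

*Proof.* Part b is contained in Theorem 5. For part a, suppose first that $R\le\sqrt T$, so that $V^\star(R)\ge\sqrt T$. Run Algorithm 1 with $\hat c_t=0$ and $W=\sqrt T$, and apply Theorem 3 and Lemma 1.

If $R>\sqrt T$, then $T/R\le V^\star(R)\le2\sqrt T$. Run Algorithm 2 with $V=3V^\star(R)$, which Lemma 1 permits. By Theorem 4, the regret is at most $90\sqrt T+R/48$ and the violation is $O(V^\star(R)\log T)$. ∎

**Remark.** Suppose both predictions are exact on a ball of small constant radius. Then the learner can have $O(1)$ regret, or it can have $O(\log T)$ violation. In high dimension, however, it cannot make both $o(\sqrt T)$. The guarantees of Lekeufack and Jordan show no such conflict, because predicting $\nabla g_t^+(x_t)$ includes predicting whether the constraint is violated at $x_t$.

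## 8 Finite-Dimensional Setting

The lower bound needs room for exponentially many addresses. In low dimension the learner can instead aggregate all possible evaluation points. We first clip their predictions to a small ball around the probe's hint, which makes the aggregation cheaper.

**Theorem 7 (Regret in dimension $d$).** Let $r\in[0,1]$ and $E\ge0$ be known, and let $N=\min\{T,d\log(3T)\}$. Under the conditions of Theorem 3, the hints $m_t$ in Algorithm 1 can be chosen so that the violation bound is unchanged and
$$\mathrm{Regret}_T(u)=O\Big(\min\{N^{1/3},1/r\}+(NE)^{1/4}+\sqrt E\Big)$$
for all $u\in\mathcal X$ with $\mathcal E_T(f;u,r)\le E$.

The proof is in Appendix E. The bound matches Theorem 5a up to the logarithm in $N$. In particular, predictions that are exact only at the best action give minimax regret $\tilde\Theta(\min\{T,d\}^{1/3})$. Unlike Algorithms 1 and 2, this variant takes time exponential in $d$.

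## 9 Conclusion

A convex prediction need not be accurate where the learner plays. Exactness near the comparator suffices for bounded regret, and exactness at the comparator alone gives $T^{1/3}$. For constraints, local accuracy brings the violation below order $\sqrt T$ only at the price of regret above order $\sqrt T$.

Three questions remain open. A factor $\log T$ separates our violation bounds. Algorithm 2 needs an upper bound on the local error. We have also not determined the optimal violation in fixed dimension.

## Appendix A. Standard Inequalities

**Optimistic step** (Rakhlin and Sridharan, 2013b). If $x=\Pi(\tilde x-\eta\hat l)$ and $\tilde x'=\Pi(\tilde x-\eta l)$, then for all $u\in\mathcal X_0$,
$$\langle l,x-u\rangle\le\frac{\|\tilde x-u\|^2-\|\tilde x'-u\|^2-\|x-\tilde x\|^2}{2\eta}+\frac\eta2\|l-\hat l\|^2. \tag{2}$$
This is the sum of the optimality conditions of the two projections and Young's inequality:
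$$\begin{aligned}
2\eta\langle l,\tilde x'-u\rangle&\le\|\tilde x-u\|^2-\|\tilde x'-u\|^2-\|\tilde x-\tilde x'\|^2,\\
2\eta\langle\hat l,x-\tilde x'\rangle&\le\|\tilde x-\tilde x'\|^2-\|x-\tilde x'\|^2-\|x-\tilde x\|^2,\\
2\eta\langle l-\hat l,x-\tilde x'\rangle&\le\eta^2\|l-\hat l\|^2+\|x-\tilde x'\|^2.
\end{aligned}$$

**Aggregation** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Suppose that in each round the vectors $p_{t,1},\dots,p_{t,J}$ and $\ell_t$ lie in a common ball of radius $\tau$. Let $m_t$ be the average of the $p_{t,i}$ with weights proportional to $\exp(-\sum_{s<t}\|p_{s,i}-\ell_s\|^2/(8\tau^2))$. Then
$$\sum_t\|m_t-\ell_t\|^2\le\min_i\sum_t\|p_{t,i}-\ell_t\|^2+8\tau^2\log J. \tag{3}$$
Indeed, $p\mapsto\exp(-\|p-\ell_t\|^2/(8\tau^2))$ is concave where $\|p-\ell_t\|\le2\tau$. So round $t$ multiplies the total weight by at most the value of this function at $m_t$.

**Summation by parts.** If $0\le a_1\le\dots\le a_T$ and $\Psi_t\in[0,M]$, then
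$$\sum_{t=1}^Ta_t(\Psi_t-\Psi_{t+1})\le Ma_T. \tag{4}$$

**Exponential potential.** Assumptions 1 and 2 give $g_t^+(x_t)\le1$ and $\mathrm{Regret}_T(u)\ge-T$. Since $e^s-1\le2s$ on $[0,1]$, every $\lambda\in(0,1]$ satisfies
$$e^{\lambda\mathrm{CCV}_T}-1\le2\lambda\sum_{t=1}^Te^{\lambda Q_t}g_t^+(x_t). \tag{5}$$

## Appendix B. Proof of Theorem 3

Fix $u\in\mathcal X$. Write $\mu_t=\|x_t-\tilde x_t\|$ and
$$Z_t=\sum_{s\le t}\|l_s-\hat l_s\|^2,\qquad H=\sum_t\|m_t-\nabla f_t(x_t)\|^2,\qquad\Lambda=\sum_tB^{f_t}(u;x_t).$$

**A bound for arbitrary hints.** The sequence $\eta_t^{-1}$ is nondecreasing. Since $\|l_t-\hat l_t\|\le2(1+w_t)$, we have $\eta_t^{-1}\ge\sqrt{Z_t}$, and so $\sum_t\frac{\eta_t}2\|l_t-\hat l_t\|^2\le\sqrt{Z_T}$. Summing (2) and applying (4) gives
$$\sum_t\langle l_t,x_t-u\rangle\le1+w_T+\tfrac32\sqrt{Z_T}-\sum_t(1+w_t)\mu_t^2 .$$
By Minkowski's inequality, conditions b and c, and the monotonicity of $w_t$,
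$$\sqrt{Z_T}\le\sqrt H+w_TW+\Big(w_T\sum_tw_t\mu_t^2\Big)^{1/2}.$$
We will repeatedly use $a\sqrt s-s\le a^2/4$. With $s=\sum_tw_t\mu_t^2$, it gives
$$\sum_t\langle l_t,x_t-u\rangle\le1+\tfrac32\sqrt H-\sum_t\mu_t^2+\big(\tfrac{25}{16}+\tfrac32W\big)w_T .$$
The last term is at most $2(1+W)w_T\le\frac14e^{\lambda\mathrm{CCV}_T}$. By convexity, feasibility of $u$ and (5), the left side is at least
$$\mathrm{Regret}_T(u)+\Lambda+\sum_tw_tg_t^+(x_t)\ge\mathrm{Regret}_T(u)+\Lambda+\tfrac12\big(e^{\lambda\mathrm{CCV}_T}-1\big).$$
Therefore
$$\mathrm{Regret}_T(u)+\tfrac14e^{\lambda\mathrm{CCV}_T}\le\tfrac32+\tfrac32\sqrt H-\Lambda-\sum_t\mu_t^2 . \tag{6}$$
The only property of the hints used so far is $\|m_t\|\le1$.

**Violation.** Inserting $H\le4T$ and $\mathrm{Regret}_T(u)\ge-T$ into (6) gives $e^{\lambda\mathrm{CCV}_T}\le22T$.

**Local bound.** Apply (3) with $\tau=1$ and $i=1$, and then sum Lemma 2 over $t$. For every $r\in(0,1]$,
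$$H\le42+24\sum_te_t(f;u,r)+24\Lambda/r .$$
Since $\frac32\sqrt{24\Lambda/r}-\Lambda\le13.5/r$ and $\frac32+\frac32\sqrt{42}\le11.5$, inequality (6) gives
$$\mathrm{Regret}_T(u)\le\frac{25}r+8\Big(\sum_te_t(f;u,r)\Big)^{1/2}.$$
Minimizing over $r$ gives at most $25\gamma_T(f;u)$.

**Trajectory bound.** Applying (3) with $i=2$ gives $H\le6+2\mathcal E_T(f)+2\sum_t\mu_t^2$. Since $\frac32\sqrt{2s}-s\le\frac98$, inequality (6) gives $\mathrm{Regret}_T(u)\le7+3\sqrt{\mathcal E_T(f)}$. ∎

## Appendix C. Proof of Theorem 4

Let $r$ attain the minimum in $\gamma_T(g;u)$, and write $e_t=e_t(g;u,r)$. Then $24\rho/r\le1$ and $\sum_te_t\le V^2$. Define
$$\Delta_t=\|\tilde x_t-u\|^2,\qquad\Psi_t=\frac{\Delta_t}{2\rho}+36\rho\|z_t-u\|^2\in[0,14V].$$
We claim that every round satisfies
$$f_t(x_t)-f_t(u)+w_tg_t^+(x_t)\le w_t(\Psi_t-\Psi_{t+1})+24\rho w_te_t+\tfrac32\rho . \tag{7}$$

**Case $g_t(x_t)>0$.** Put $\delta_t=\nabla\hat g_t(z_t)-\nabla g_t(x_t)$. Apply (2) with $l=\nabla f_t(x_t)/w_t+\nabla g_t(x_t)$ and $\hat l=\nabla\hat g_t(z_t)$, and multiply by $w_t\ge1$. We have $\|l-\hat l\|^2\le2/w_t^2+2\|\delta_t\|^2$. Feasibility of $u$ gives $\langle\nabla g_t(x_t),x_t-u\rangle\ge g_t(x_t)+B^{g_t}(u;x_t)$. Hence
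$$f_t(x_t)-f_t(u)+w_tg_t^+(x_t)+w_tB^{g_t}(u;x_t)\le w_t\frac{\Delta_t-\Delta_{t+1}}{2\rho}+\rho+\rho w_t\|\delta_t\|^2 .$$
Bound $\|\delta_t\|^2$ by Lemma 2. Its Bregman term is absorbed by the one on the left, because $24\rho/r\le1$. This proves (7).

**Case $g_t(x_t)\le0$.** The probe does not move. Inequality (2) with $\hat l=0$ gives
$$\langle\nabla f_t(x_t),\tilde x_t-u\rangle\le w_t\frac{\Delta_t-\Delta_{t+1}}{2\rho}+\frac\rho2 .$$
Together with $\|x_t-\tilde x_t\|\le\rho$ and convexity of $f_t$, this proves (7).

Now sum (7). By (4), the right side totals at most $15Vw_T+T/(16V)$. By (5), $\sum_tw_tg_t^+(x_t)\ge30V(w_{T+1}-1)$. Thus
$$\mathrm{Regret}_T(u)+15Vw_{T+1}\le30V+\frac T{16V}.$$
The regret bound follows from $w_{T+1}\ge1$. Using $\mathrm{Regret}_T(u)\ge-T$ instead gives $w_{T+1}\le T+2$, which is the violation bound. ∎

## Appendix D. Proof of Theorem 5

We build instances whose diameter, gradient bound and smoothness constant are at most 3. Replacing $\mathcal X_0$ by $\mathcal X_0/3$ and each function $h$ by $h(3\,\cdot)/27$ restores the assumptions. This divides regret and violation by 27, divides radii by 3, and reduces the errors, so only $c$ and $r_0$ are affected.

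Each instance is drawn at random before play begins, and every realization is admissible. It therefore suffices to bound averages. Functions and predictions that we do not specify are zero.

Let $m=\lfloor d/2\rfloor$, and let $\mathcal X_0$ be the product of two unit balls of $\mathbb R^m$, embedded in $\mathbb R^d$. We write $x=(a,y)$ and call $a$ the address. The $j$-th coordinate of $y$ is $y[j]$.

### D.1 Two building blocks

**Lemma 8 (Lookup tables).** There is an absolute constant $K\ge1$ with the following property. If $|\Omega|\le2^{m-1}$, there are unit vectors $(a_\omega)_{\omega\in\Omega}$ in $\mathbb R^m$ such that every table $s\in[-1,1]^\Omega$ has a smooth extension $\psi:\mathbb R^m\to[-1,1]$ satisfying
$$\|\nabla\psi\|\le K,\qquad\|\nabla^2\psi\|_{\rm op}\le K,\qquad\psi(a)=s_\omega\ \text{ whenever }\|a-a_\omega\|\le\tfrac18 .$$

*Proof.* By volume comparison, a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^{m-1}$ has at least $2^{m-1}$ points. Lifting it to the upper unit hemisphere of $\mathbb R^m$ does not decrease distances. Choose the $a_\omega$ among the lifted points.

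Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 1 below $1/64$ and 0 above $1/16$. Put $\psi(a)=\sum_\omega s_\omega\zeta(\|a-a_\omega\|^2)$. The summands are nonzero on disjoint balls, so the derivative bounds depend only on $\zeta$. ∎

We take $r\le1/(128K^2)$. For $0<\beta\le\frac12$, define
$$q(a)=\frac\beta2(\|a\|^2-1),\qquad\phi(a)=\int_1^{\|a\|}\min\{\beta s,\ (s-1+r+\beta)^+\}\,ds .$$
The integrand is nondecreasing, 1-Lipschitz and zero at $s=0$. Hence $\phi$ is convex with a 1-Lipschitz gradient. The integrand equals $\beta s$ for $s\ge1-r$ and vanishes for $s\le1-r-\beta$. Consequently,
$$\phi=q\ \text{ and }\ \nabla\phi=\nabla q\ \text{ on }\{\|a\|\ge1-r\},\qquad \phi\ge-\beta(r+\beta)\ \text{ everywhere}. \tag{8}$$

### D.2 Hiding random signs

Let $n=\min\{\lfloor T/2\rfloor,m-1\}$, which is at least $\min\{T,d\}/3$ when $n_0$ is large. For a parameter $A\ge4$, put $\alpha=A/\sqrt n$ and $\beta=K^2\alpha^2$. All our choices will satisfy $\beta\le\frac12$.

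Draw $\sigma$ uniformly from $\Omega=\{\pm1\}^n$. Let $u_\sigma=(a_\sigma,y_\sigma)$, where $y_\sigma=-\sigma/\sqrt n$ is padded with zeros. For $t\le n$, let $\psi_t$ extend the table $\omega\mapsto\omega_t$, and set
$$F_t(y;s)=\frac12y[t]^2+\frac{\alpha^2}2\,s\,\sin\frac{y[t]}\alpha+\kappa,\qquad\kappa=\frac{\alpha^2}2\sin\frac1A-\frac1{2n}.$$
Then $F_t(y_\sigma;\sigma_t)=0$, and $n\kappa\ge A/4-1/2\ge A/8$. The prediction is
$$\hat h_t(a,y)=F_t(y;\psi_t(a))+q(a),$$
which does not depend on $\sigma$.

**The prediction is convex and smooth.** Consider a direction with address component $\xi$ and $y[t]$-component $v$. With sine and cosine evaluated at $y[t]/\alpha$, the Hessian form is
$$\big(1-\tfrac12\psi_t\sin\big)v^2+\alpha\cos\cdot\, v\langle\nabla\psi_t,\xi\rangle+\tfrac{\alpha^2}2\sin\cdot\,\xi^\top\nabla^2\psi_t\,\xi+\beta\|\xi\|^2 .$$
The two middle terms have total absolute value at most
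$$K\alpha|v|\|\xi\|+\tfrac12K\alpha^2\|\xi\|^2\le\tfrac12v^2+\beta\|\xi\|^2.$$
So the form lies between 0 and $2v^2+2\beta\|\xi\|^2$. On $\mathcal X_0$, the gradient has norm at most $1+\alpha/2+3\beta/2\le3$.

We pair this prediction with two versions of the true function $h_t$. Both are convex, obey the same bounds, and satisfy $h_t(u_\sigma)=0$. In both, $\sigma_t$ is independent of the action $x_t=(a_t,y_t)$, so $\mathbb E F_t(y_t;\sigma_t)\ge\kappa$.

**Exact version:** $h_t(a,y)=F_t(y;\sigma_t)+\phi(a)$. By Lemma 8 and (8), the values and gradients of $h_t$ and $\hat h_t$ agree within distance $r$ of $u_\sigma$. Moreover,
$$\mathbb E\sum_{t\le n}h_t(x_t)\ge\frac A8-n\beta(r+\beta)=\frac A8-K^2A^2r-\frac{K^4A^4}n .$$
Let $\mu=\min\{n^{1/3},1/r\}$, which is at least $128K^2$ when $n_0$ is large. Choose $A=\mu/(32K^2)$. Then $A\ge4$, $\beta\le\frac12$, and each subtracted term is at most $A/32$. The expectation is therefore at least $A/16$.

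**Inexact version:** $h_t(a,y)=F_t(y;\sigma_t)$. Now $e_t(h;u_\sigma,r)\le\beta$, and the expectation is at least $A/8$. Given a budget $E$, let $E'=\min\{E,n\}$ and $A=(nE')^{1/4}/(2K)$. Then $\beta\le\frac14$ and $n\beta^2\le E$. If this $A$ is below 4, then $(nE')^{1/4}\le\mu$, and we use the exact version instead.

Taking the better version, we obtain $\mathcal E_n(h;u_\sigma,r)\le E$ and, for an absolute constant $c'>0$,
$$\mathbb E\sum_{t\le n}h_t(x_t)\ge c'\,\Gamma_n(\min\{E,n\}). \tag{9}$$

### D.3 Parts a, b and d

**Part a.** Use $(f_t,\hat f_t)=(h_t,\hat h_t)$ for $t\le n$, with $E=E_f$. In the next $n$ rounds, use $f_t=\hat f_t=-\beta\langle a_\sigma,a\rangle$. These rounds add no prediction error, and they add nonnegative regret against $u_\sigma$.

We check that $u_\sigma$ minimizes the cumulative loss, which is convex. Its gradient in $y$ at $u_\sigma$ is $-(\frac A2\cos\frac1A-1)\,y_\sigma$. Its gradient in $a$ is 0 in the exact version and $-n\beta a_\sigma$ in the inexact one. Each is a nonpositive multiple of the outer normal of the corresponding ball, so $u_\sigma$ is a minimizer. Hence (9) bounds $R$ from below.

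Separately, take zero predictions and $f_t=\sqrt{E_f/T}\,\sigma_ty[1]$ with independent signs in all $T$ rounds. The error is $E_f$, and Khintchine's inequality gives $R=\Omega(\sqrt{E_f})$. This also dominates $(nE_f)^{1/4}$ when $E_f>n$, which completes part a.

**Part b.** Use zero losses and $(g_t,\hat g_t)=(h_t,\hat h_t)$ for $t\le n$, with $E=E_g$. The point $u_\sigma$ is feasible and optimal, and $\mathrm{CCV}_T\ge\sum_{t\le n}h_t(x_t)$. Since $d\ge2T$, we have $n\ge T/3$ and $\min\{E_g,n\}\ge E_g/3$. Apply (9).

**Part d.** Repeat part a with the inexact version and $\beta=\frac12$, but predict with $\hat h_t-q$. This function has a 2-Lipschitz gradient and equals $h_t$ within distance $1/8$ of $u_\sigma$. The regret is at least $A/8=\sqrt{n/2}/(8K)$.

### D.4 Part c

Now let $n$ be any integer with $64K^4\le n\le T-1$. Put
$$k=\lfloor(T-1)/n\rfloor\ge T/(2n),\qquad\theta=1/\sqrt n,\qquad\beta=K\theta .$$
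Then $\beta(r+\beta)\le\theta/4$.

Draw $\tau$ uniformly from $\Omega=\{1,\dots,2k\}^n$. Lemma 8 applies because $|\Omega|\le2^{nk}\le2^{m-1}$. Let $u_\tau=(a_\tau,y_\tau)$, where $y_\tau[j]=\theta\mathbf 1\{\tau_j>k\}$ for $j\le n$ and the other coordinates are zero.

The game starts with $n$ blocks of $k$ rounds. If $t$ is the $i$-th round of block $j$, let $\psi_t$ extend the table $\omega\mapsto\mathbf 1\{i<\omega_j\}$, and set
$$f_t=\hat f_t=-y[j],\qquad g_t=y[j]-\theta\mathbf 1\{i<\tau_j\}+\phi(a),\qquad\hat g_t=y[j]-\theta\psi_t(a)+q(a).$$
Thus the constraint on $y[j]$ tightens at the hidden time $\tau_j$. The prediction $\hat g_t$ does not depend on $\tau$, and its Hessian lies between 0 and $2\beta I$. It agrees with $g_t$ in value and gradient within distance $r$ of $u_\tau$. Also, $g_t(u_\tau)\le0$.

In round $nk+1$, use $g_t=\hat g_t=\frac12\|x-u_\tau\|^2$. This makes $u_\tau$ the only feasible action, so the instance is admissible with zero errors.

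Consider the $i$-th round of block $j$. The past reveals nothing about $\tau_j$ beyond $\min\{\tau_j,i\}$. So, given the past and the learner's randomness, the event $\{\tau_j\le i\}$ has probability at least $1/(2k)$. On that event, (8) gives $g_t^+(x_t)\ge(y_t[j]-\theta/4)^+$. Therefore
$$2k\,\mathbb E g_t^+(x_t)\ge\mathbb E y_t[j]-\frac\theta4,\qquad\mathbb E\big[f_t(x_t)-f_t(u_\tau)\big]=\frac\theta2-\mathbb E y_t[j].$$
Adding these and summing over the $nk$ rounds gives $R+2kV\ge k\sqrt n/4$. Since $R>0$ by part a, it follows that
$$\frac{2nR}T+2V\ge\frac{\sqrt n}4 .$$

Choose $n=\lfloor\min\{T-1,(T/(16R))^2\}\rfloor$. If $n\ge64K^4$, then $V\ge\sqrt n/16$, as required. Otherwise $T/R$ is bounded by an absolute constant, provided $n_0$ is large. In that case part b suffices, because $\Gamma_T(E_g)\ge1$. ∎

## Appendix E. Proof of Theorem 7

If $N=T$, use Theorem 3 and Lemma 1. Otherwise $N=d\log(3T)\ge1$. Set
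$$\mu=\min\{N^{1/3},1/r\},\qquad\tau^2=\min\Big\{1,\ \max\big\{\sqrt{E/N},\ \mu^2/N\big\}\Big\}.$$

**The hints.** Write $\ell_t=\nabla f_t(x_t)$ and $\delta_t=\nabla\hat f_t(z_t)-\ell_t$. Update the probe only in the rounds $U=\{t:\|\delta_t\|>\tau\}$. Let $P_t$ be the projection onto the ball of radius $\tau$ around $\nabla\hat f_t(z_t)$.

Take a $T^{-1/2}$-net $\mathcal N\subset\mathcal X_0$ of size at most $(1+2\sqrt T)^d\le e^N$. Aggregate the vectors $P_t\nabla\hat f_t(v)$, for $v\in\mathcal N$, against the targets $P_t\ell_t$ as in (3). Call the result $\bar m_t$, and let $m_t$ be its projection onto the unit ball.

**Their error.** Fix $u$ as in the theorem, and write $e_t=e_t(f;u,r)$. Define $H$ and $\Lambda$ as in Appendix B. Apply (3) to a net point $v$ nearest to $u$. By (1) and the nonexpansiveness of $P_t$,
$$\sum_t\|\bar m_t-P_t\ell_t\|^2\le\sum_t\|\nabla\hat f_t(v)-\ell_t\|^2+8\tau^2N\le3+3E+6\Lambda+8\tau^2N .$$

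Next let $r'=\max\{r,\tau^2/192\}$. For $t\in U$, the Lipschitz property of the local error and Young's inequality give
$$24\,e_t(f;u,r')\le24e_t+\frac{\tau^2}4\le\frac{576e_t^2}{\tau^2}+\frac{\tau^2}2\le\frac{576e_t^2}{\tau^2}+\frac12\|\delta_t\|^2 .$$
Sum Lemma 2, with radius $r'$, over $U$. Since $P_t\ell_t=\ell_t$ outside $U$,
$$\sum_t\|P_t\ell_t-\ell_t\|^2\le\sum_{t\in U}\|\delta_t\|^2\le72+\frac{1152E}{\tau^2}+\frac{48\Lambda}{r'} .$$
Combining the two estimates gives $H=O(1+E/\tau^2+\tau^2N+\Lambda/r')$.

**The guarantees.** Inequality (6) holds for these hints. So the violation bound is unchanged, and
$$\mathrm{Regret}_T(u)=O\big(1/r'+\sqrt E/\tau+\tau\sqrt N\big).$$
The choice of $\tau$ gives $\sqrt E/\tau\le\sqrt E+(NE)^{1/4}$ and $\tau\sqrt N\le\mu+(NE)^{1/4}$. Finally, $1/r'\le192\mu$. This is immediate if $\mu=1/r$, and it follows from $\tau^2\ge N^{-1/3}$ if $\mu=N^{1/3}$. ∎
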